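# Statistical Unlearning of Several Gaussian Domains: One Extra Dimension and Its Deletion Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hypothesis-testing framework of Pandey and Kulkarni, edited data must be easy to distinguish from each unwanted population and hard to distinguish from each retained one. For Gaussian populations, they compute the feasible region among Gaussian edits. We determine how far this region can be improved, for finitely many known Gaussian populations with a common covariance and Gaussian baselines. Allowing an arbitrary edit is equivalent to allowing a Gaussian edit in exactly one more dimension. The removal level can then grow by an unbounded factor, and feasibility, NP-hard for Gaussian edits, becomes a convex quadratic program. We next characterize the levels that can be approached by deletion alone, when a filter may delete from any population. Finally, suppose that the convex hulls of the unwanted and retained means have intersecting relative interiors. At Pareto optimal levels that use the extra dimension, and apart from one boundary case, there are three phases. The levels are attained while a positive fraction of the data survives; or coming within $\eta$ of them leaves an optimal fraction $\exp\{-(\kappa+o(1))\sqrt{2\log(1/\eta)}\}$, with $\kappa$ explicit; or they cannot be approached. All three phases occur for three Gaussians on the line. The results are at the population level.

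## 1 Introduction and motivation

Distributional unlearning asks for a data distribution that is far from an unwanted domain and close to a retained one [1]. Pandey and Kulkarni [15] express both requirements through trade-off functions. Their Appendix C.3 allows several domains of each kind. For shifted Gaussians, their feasible region is an intersection of balls and complements of balls. They observe that deciding whether it is empty is hard, and they ask for algorithms.

That region requires the edit to be another shifted Gaussian. Data that survive a deletion rule need not be Gaussian, so the region need not be a limit on what editing can do. We ask what the limit is, and how much data must be deleted to reach it.

Both questions already arise on the line. Retain $N(0,1)$ at preservation level $\varepsilon$, and remove $N(\Delta,1)$ and $N(-\Delta,1)$ at a common level $\alpha$. Write $A=\sqrt{\Delta^2+\varepsilon^2}$. Our results give the following table.

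| Allowed edits | Supremum of $\alpha$ |
|---|---|
| Shifted Gaussians [15] | $\max(\Delta,\varepsilon-\Delta)$ |
| All distributions | $A$ |
| Survivors of a deletion filter on the pooled data | $\min(A,2\Delta)$ |

If $\varepsilon<\Delta/\sqrt3$, a filter attains $\alpha=A$ exactly. If $\Delta/\sqrt3<\varepsilon<\sqrt3\Delta$, the largest fraction of data that can survive while both levels are met to within $\eta$ is
$$\exp\Big\{-\big(2\varepsilon-A+o(1)\big)\sqrt{2\log(1/\eta)}\Big\}.$$

### 1.1 Summary of our contributions

Throughout, the populations are known Gaussians with a common covariance, and the baselines are Gaussian.

**Feasible region over all edits:** Some distribution on $\mathbb R^d$ achieves given levels if and only if some shifted Gaussian on $\mathbb R^{d+1}$ does (Theorem 1). The construction reproduces every trade-off function exactly. Feasibility can be decided in polynomial time (Remark 1).

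**Feasible region for deletion:** Filters on the pooled data can approach given levels if and only if those levels are feasible and satisfy one explicit tail condition (Theorem 2). With an even number $k$ of unwanted domains, filters can beat every Gaussian edit by any factor below $k$ (Corollary 3).

**The deletion cost of the frontier:** Suppose the unwanted and retained means have a common weighted average with positive weights. We determine, to leading order in the exponent, the optimal surviving fraction near each Pareto optimal point that uses the extra dimension, apart from one boundary case (Theorem 4). The converse covers every measurable filter.

### 1.2 Comparison with previous work

**Distributional unlearning.** Allouah, Guerraoui and Koyejo [1] introduced the problem with KL constraints. Both they and [15] analyze deletion followed by a parametric refit. We study the law of the surviving data itself. Mohanty et al. [14] also study that law, under KL constraints, with one domain of each kind and deletion from the unwanted domain only.

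**Hidden convexity.** Khalafi, Ribeiro and Ding [11] use Lyapunov's convexity theorem to prove strong duality for a nonconvex unlearning problem with KL constraints. A trade-off constraint is a continuum of inequalities, so that theorem does not apply directly here. With one retained domain, the best Gaussian edit solves the ball-constrained maximin dispersion problem. Wang and Xia [17] prove this problem NP-hard and study a convex relaxation. Their Example 3.1 shows that the relaxation has a gap, using our three-point configuration with $\Delta=\varepsilon=1$. Theorem 1 shows that the value of their relaxation is attained by a distribution on the original space.

**Techniques.** The converse in Theorem 1 is a short application of the Pythagorean identity for KL divergence [4]. The construction is a purification theorem in the spirit of [7]. Its closest relative is the theorem of Gutmann, Kemperman, Reeds and Shepp [9], which replaces a density bounded by one with an indicator having the same finitely many marginals. We need to replace a density by a measure on a graph. To do so we combine the switching components of discrete tomography [10] with the Baire category method, as used in [5]. Moment conditions for the consistency of projections are classical [13], and clipping a likelihood ratio is standard in approximate rejection sampling [3].

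## 2 Unlearning several distributions: the framework

**Problem statement.** Let $\mathcal I$ and $\mathcal J$ be disjoint, finite, nonempty sets indexing the unwanted and retained populations. Put $\mathcal A=\mathcal I\cup\mathcal J$ and $n=|\mathcal A|$. The letters $i$, $j$ and $a,b$ range over $\mathcal I$, $\mathcal J$ and $\mathcal A$ respectively. After whitening, the populations are $p_a=N(\theta_a,I_d)$, with distinct means. We identify distributions with their densities.

The trade-off function $T(P,Q)(u)$ is the least type II error of a test of $P$ against $Q$ with type I error at most $u$ [6]. Let $G_r=T(N(0,1),N(r,1))$.

**Definition 1 (Levels, following [15]).** A distribution $p$ on $\mathbb R^d$ *achieves* $r\in(0,\infty)^{\mathcal A}$ if
$$T(p,p_i)\le G_{r_i}\ \text{ for all } i\quad\text{(removal)},\qquad T(p,p_j)\ge G_{r_j}\ \text{ for all } j\quad\text{(preservation)}.$$
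For $0\le\eta<\min_i r_i$, the relaxed levels $r^\eta$ are $r_i^\eta=r_i-\eta$ and $r_j^\eta=r_j+\eta$.

**Definition 2 (Filters and yield).** The corpus is $\bar p=\sum_a\omega_ap_a$, with fixed positive weights summing to one. A *filter* keeps a sample $x$ with probability $\phi(x)$. Its *yield* is $\int\phi\bar p$, which we require to be positive. The survivors have law $\phi\bar p/\int\phi\bar p$. We write $Y_r(\eta)$ for the supremum of the yields of filters whose survivors achieve $r^\eta$, with $\sup\emptyset=0$.

A filter may delete retained samples. Letting it also see the population label gives no new laws or yields.

Call $p$ *$K$-dominated* if $p\le e^K\max_ap_a$. The survivors of a filter with yield $Y$ are $\log(1/Y)$-dominated. Conversely, every $K$-dominated law is produced by a filter with yield $e^{-K}\min_a\omega_a$. We therefore work with $K$.

## 3 Results: feasible regions

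### 3.1 Feasible region over all edits

For $m\in\mathbb R^d$ and $h\ge0$, put
$$\varrho_a(m,h)=\sqrt{|m-\theta_a|^2+h^2},\qquad \mathcal R(r)=\{(m,h):\ \varrho_i\ge r_i\ \forall i,\ \ \varrho_j\le r_j\ \forall j\}.$$
The Gaussian region of [15] is the slice $h=0$.

**Theorem 1 (One extra dimension).** *Some distribution on $\mathbb R^d$ achieves $r$ if and only if $\mathcal R(r)\neq\emptyset$. Moreover, for every $(m,h)$ there is a density $p$ on $\mathbb R^d$ with $T(p,p_a)=G_{\varrho_a(m,h)}$ for all $a$.*

**Intuition:** If the data had a spare independent Gaussian coordinate, we could shift it by $h$. The proof simulates such a coordinate by fine oscillations of the density.

**Remark 1 (Computation).** Put $v=|m|^2+h^2$. Each $\varrho_a^2=v-2m\cdot\theta_a+|\theta_a|^2$ is affine in $(m,v)$. So $\mathcal R(r)\ne\emptyset$ exactly when the minimum of $|m|^2-v$ over a polyhedron is at most zero. For rational $\theta_a$ and $r_a^2$, this convex quadratic program is solvable in polynomial time [12]. With $h=0$ imposed, maximizing a common removal level is NP-hard even for one retained domain [17, Theorem 3.2].

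**Remark 2 (When Gaussian edits suffice).** If the means lie in an affine hyperplane, its normal can serve as the extra coordinate. Theorem 1 then shows that no edit improves on the levels of [15].

### 3.2 Feasible region for deletion

Put $q_{ab}(u)=r_a+u\cdot(\theta_a-\theta_b)$. For $B\subseteq\mathcal A$ define
$$\kappa(a,B)=\min\Big\{\min_{b\in\mathcal A}q_{ab}(u)\ :\ |u|\le1,\ \ q_{ab}(u)\le r_b\ \text{ for all } b\in B\Big\},$$
with $\min\emptyset=+\infty$. This is the least of the values of $n$ convex programs. Set
$$\kappa_0=\max_{i\in\mathcal I}\kappa(i,\mathcal J),\qquad \kappa_1=\max_{a\in\mathcal A}\kappa(a,\mathcal A),\qquad\text{so that }\kappa_0\le\kappa_1 .$$

**Intuition:** Suppose $\log(p/p_a)=r_aR$ at the point $Ru$, with $R$ large. Then $\log(p/p_b)=q_{ab}(u)R+O(1)$ there. If the ratios indexed by $B$ respect their own levels, this point forces the domination constant $K$ to be at least about $\kappa(a,B)R$.

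**Theorem 2 (Deletion region).** *We have $Y_r(\eta)>0$ for every $\eta\in(0,\min_i r_i)$ if and only if $\mathcal R(r)\ne\emptyset$ and $\kappa_0\le0$.*

**Corollary 3 (Unbounded improvement).** *Let $d=1$ and let $k$ be even. Retain $N(0,1)$ at level $1$, and let the unwanted means be $\pm\frac1k,\pm\frac3k,\dots,\pm\frac{k-1}k$. Gaussian edits achieve a common removal level of at most $1/k$. Filters achieve every common level below $1$.*

*Proof.* Every point of $[-1,1]$ is within $1/k$ of an unwanted mean, which gives the first claim. Now set every $r_a=1-\eta$, with $\eta$ small. Then $(0,1-\eta)\in\mathcal R(r)$. The choice $u=-\operatorname{sign}\theta_i$ gives $\kappa(i,\mathcal J)\le1-\eta-|\theta_i|-\frac{k-1}k<0$. By Theorem 2, a filter achieves removal level $1-2\eta$ and preservation level $1$. ∎

## 4 Results: the deletion cost of the Pareto frontier

Call the populations *interlaced* if there are weights $\beta_a>0$ with
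$$\sum_i\beta_i=\sum_j\beta_j=1,\qquad \sum_i\beta_i\theta_i=\sum_j\beta_j\theta_j .$$
Equivalently, the relative interiors of the two convex hulls meet. In this case
$$\sum_i\beta_i\varrho_i(m,h)^2-\sum_j\beta_j\varrho_j(m,h)^2\quad\text{does not depend on }(m,h).\tag{1}$$
By (1) and Theorem 1, the Pareto optimal levels are exactly the positive vectors $r=\varrho(m,h)$. Those with $h=0$ come from Gaussian edits with mean $m$. We treat $h>0$.

**Theorem 4 (Three phases).** *Let the populations be interlaced, and fix $r=\varrho(m,h)$ with $h>0$.*

1. *If $\kappa_1<0$, then $Y_r(0)>0$.*
2. *If $\kappa_0<0\le\kappa_1$, then as $\eta\downarrow0$,*
$$Y_r(\eta)=\exp\Big\{-(\kappa_1+o(1))\sqrt{2\log(1/\eta)}\Big\}.$$
3. *If $\kappa_0>0$, then $Y_r(\eta)=0$ for all sufficiently small $\eta$.*

When $\kappa_0=0$, Theorem 2 shows that the levels can be approached, but we do not determine the rate.

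**Corollary 5 (Three Gaussians).** *The table in Section 1 holds. At the frontier point $\alpha=A$,*
$$\kappa_0=A-2\Delta,\qquad \kappa_1=2\varepsilon-A .$$
*The phase boundaries are $\varepsilon=\Delta/\sqrt3$ and $\varepsilon=\sqrt3\Delta$.*

*Proof.* The first two rows follow by maximizing $(|m|-\Delta)^2+h^2$ subject to $m^2+h^2\le\varepsilon^2$, with and without the condition $h=0$.

Let $\alpha\le A$. For the unwanted mean $\pm\Delta$, the point $u=\mp1$ is feasible, since $\alpha-\Delta\le\varepsilon$. It is optimal for both $B=\mathcal J$ and $B=\mathcal A$, with value $\alpha-2\Delta$. Theorem 2, applied at $(\alpha,\varepsilon)$ for necessity and at $(\alpha+\eta,\varepsilon-\eta)$ for sufficiency, gives the third row.

For the retained mean and $\alpha=A$, the constraints reduce to $\Delta|u|\le A-\varepsilon$. The value is $\varepsilon-(A-\varepsilon)=2\varepsilon-A$, which is at least $A-2\Delta$. ∎

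**Remark 3 (Deleting retained samples).** The gain in this example requires deleting some retained samples. Otherwise $p\ge cp_j$ for some $c>0$. In the notation of Appendix A, this gives $H_t(p_i,p)\le\delta_{|\theta_i-\theta_j|}(t+\log c)$. By (4), it forces $r_i\le|\theta_i-\theta_j|$.

## 5 Conclusion and future directions

For Gaussian populations and baselines, the levels of [15] can be improved by exactly what one more dimension provides. Theorems 2 and 4 describe which of these levels deletion can reach, and at what cost.

Our constructions are existence proofs that use the true means. The polynomial-time claim concerns feasibility only. Moreover, the edit in Theorem 1 can be taken arbitrarily close to $N(m,I_d)$ in the weak topology (Appendix B). So the framework gives credit for a form of removal that can be nearly invisible to any fixed bounded continuous loss. Natural next questions are the frontier under a smoothness constraint on the filter, finite-sample versions, and the rate when $\kappa_0=0$.

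## A Appendix: trade-off functions and purification

We write $\gamma$ for the standard Gaussian density in whichever dimension is relevant, and $\Phi$ for the standard normal distribution function. Constants may depend on the dimension, means, levels and corpus weights.

### A.1 Preliminaries on trade-off functions

Let $H_t(P,Q)=\int(dP-e^t\,dQ)_+$. For Gaussians with identity covariance and means at distance $r$, it equals [2, 6]
$$\delta_r(t)=\Phi(r/2-t/r)-e^t\,\Phi(-r/2-t/r).$$
We have $\min_u\{T(P,Q)(u)+e^tu\}=1-H_t(Q,P)$ and $H_t(Q,P)=1-e^t+e^tH_{-t}(P,Q)$. Convex duality therefore gives
$$T(P,Q)\ge G_r\iff H_t(P,Q)\le\delta_r(t)\ \text{ and }\ H_t(Q,P)\le\delta_r(t)\quad\text{for all }t\ge0.\tag{2}$$
The same holds with the three comparisons reversed. In particular, preservation makes $p$ equivalent to Lebesgue measure.

Let $P$ and $Q$ be equivalent, and put $\ell=\log(dP/dQ)$. Since $H_t(P,Q)=\mathbb E_P(1-e^{t-\ell})_+$,
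$$(1-e^{-1})\,P(\ell>t+1)\le H_t(P,Q)\le P(\ell>t).\tag{3}$$
For Gaussians this gives, locally uniformly in $r>0$,
$$\log\delta_r(t)=-t^2/(2r^2)+O(1+t)\qquad(t\ge0).\tag{4}$$
We also use the identity (cf. [16])
$$\mathrm{KL}(P\|Q)=\int_0^\infty\big[H_t(P,Q)+e^{-t}H_t(Q,P)\big]\,dt.\tag{5}$$
Indeed, by Tonelli's theorem the right side is $\mathbb E_P[\ell-1+e^{-\ell}]$.

Finally, put $u=t/r-r/2$. Then $\partial_r\delta_r=\gamma(u)$, $\ \delta_r\le\Phi(-u)$, and $|\partial_t\delta_r|=\gamma(u)\Phi(-u-r)/\gamma(u+r)$. The ratio $\Phi(-v)/\gamma(v)$ is bounded when $v$ is bounded below. Hence, locally uniformly in $r>0$,
$$\partial_r\log\delta_r(t)\ge c\,\big(1+|\partial_t\log\delta_r(t)|\big)\qquad(t\ge-1).\tag{6}$$

### A.2 Randomized densities

Let $\lambda_a(x)=\theta_a\cdot x-|\theta_a|^2/2$, so that $p_a=e^{\lambda_a}\gamma$. A *plan* is the law of a pair $(X,L)\in\mathbb R^d\times\mathbb R$ with $X\sim\gamma$. Its *mass* is $\mathbb Ee^L$, and its *curves* are
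$$U_a(t)=\mathbb E\big(e^L-e^{t+\lambda_a(X)}\big)_+,\qquad V_a(t)=\mathbb E\big(e^{\lambda_a(X)}-e^{t+L}\big)_+ .$$
These are linear in the plan. The plan is *$K$-dominated* if $L\le K+\max_a\lambda_a(X)$ almost surely.

If $L=\ell(X)$ and the mass is one, then $p=e^\ell\gamma$ is a density with $H_t(p,p_a)=U_a(t)$ and $H_t(p_a,p)=V_a(t)$. The next lemma removes the randomness from $L$.

**Lemma 6 (Purification).** *Let $\rho$ be a plan with a Lebesgue density on $\mathbb R^{d+1}$. Every weak neighbourhood of $\rho$ contains a plan of the form $(X,\ell(X))$ with the same mass and curves. If $\rho$ is $K$-dominated, the new plan can be taken $K$-dominated.*

*Proof.* Let $\mathcal K_0$ be the set of absolutely continuous plans, $K$-dominated if $\rho$ is, that agree with $\rho$ on all the integrals
$$\mathbb E\big[e^{\lambda_a(X)}F(L-\lambda_a(X))\big],\qquad a\in\mathcal A,\quad F\in C_b(\mathbb R).\tag{7}$$
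The law of $X$ is fixed, and $e^{\lambda_a}$ is integrable and bounded below on compact sets. So $\mathcal K_0$ is tight, and (7) is weakly continuous on plans. The weak closure $\mathcal K$ of $\mathcal K_0$ is therefore a compact metrizable set of plans. Its members agree with $\rho$ on (7), hence on (7) for all Borel $F\ge0$, and so have the same mass and curves. Domination also passes to weak limits.

Define
$$D=\mathbb E\operatorname{Var}(\Phi(L)\mid X)=\inf_{\psi\in C_b(\mathbb R^d)}\mathbb E(\Phi(L)-\psi(X))^2 .$$
It is upper semicontinuous on $\mathcal K$, and it vanishes exactly when $L$ is a function of $X$.

*Claim: every neighbourhood of $f\in\mathcal K_0$ contains some $f'\in\mathcal K_0$ with $D(f')\le D(f)-D(f)^2/2$.*

By the claim, the infimum of $D$ over the members of $\mathcal K_0$ in any nonempty open subset of $\mathcal K$ is zero. So the open sets $\{D<1/N\}$ are dense. Baire's theorem makes $\{D=0\}$ dense, which proves the lemma.

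To prove the claim, number $\mathcal A=\{1,\dots,n\}$. For $\tau>0$ put $\tau_a=2^{a-1}\tau$, and define commuting positive operators
$$(S_ag)(x,l)=e^{-\tau_a\theta_{a1}}\,g(x-\tau_ae_1,\ l-\tau_a\theta_{a1}),\qquad S_B=\prod_{a\in B}S_a ,$$
where $\theta_{a1}$ is the first coordinate of $\theta_a$. A change of variables shows that $S_a$ preserves the integrals (7) with index $a$.

Let $f_\tau=\min_{B\subseteq\mathcal A}S_B^{-1}f$. Translation is continuous in $L^1$, so $f_\tau\to f$ in $L^1$ as $\tau\to0$. For $g\ge0$ let $M_g(x)=\int\Phi(l)g\,dl\big/\int g\,dl$, with $0/0=0$. Put
$$\psi_\tau=(\Phi(l)-M_{f_\tau}(x))\,f_\tau,\qquad \psi_0=(\Phi(l)-M_f(x))\,f .$$
Then $|\psi_\tau|\le f_\tau$ and $\int\psi_\tau\,dl=0$. Also $\psi_\tau\to\psi_0$ in $L^1$, because $\int|M_f-M_{f_\tau}|f\le2\|f-f_\tau\|_1$. Define
$$g_\tau=\prod_{a}(I-S_a)\Big[\psi_\tau\,\mathbf 1\{x_1\bmod 2^n\tau\in[0,\tau)\}\Big].$$
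Expand the product. The term indexed by $B$ lives where $x_1\bmod2^n\tau\in\sum_{a\in B}\tau_a+[0,\tau)$. These $2^n$ sets partition the space. On the set indexed by $B$,
$$|g_\tau|=|S_B\psi_\tau|\le S_Bf_\tau\le f.$$
Moreover $\int g_\tau\,dl=0$, and the factor $I-S_a$ annihilates the integrals (7) with index $a$. Hence $f\pm g_\tau\in\mathcal K_0$.

Let $\epsilon_\tau(x_1)$ equal $(-1)^{|B|}$ on the set indexed by $B$. It has mean zero and period $2^n\tau$, and $\|g_\tau-\epsilon_\tau\psi_0\|_1\to0$. Thus $f\pm g_\tau\to f$ weakly. With $m_\tau(x)=\int\Phi(l)g_\tau\,dl/\gamma(x)$ we have $M_{f\pm g_\tau}=M_f\pm m_\tau$, so
$$\tfrac12\big[D(f+g_\tau)+D(f-g_\tau)\big]=D(f)-\int m_\tau^2\gamma .$$
By Cauchy–Schwarz,
$$\int m_\tau^2\gamma\ \ge\ \Big(\int\epsilon_\tau\Phi(l)g_\tau\Big)^2\ \longrightarrow\ \Big(\int\Phi(l)\psi_0\Big)^2=D(f)^2 .$$
One of the two signs proves the claim for small $\tau$. ∎

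**Lemma 7 (Rounding).** *Fix $r$, and let $\xi>0$ be small enough. Suppose a $K$-dominated plan has mass in $[e^{-\xi},e^{\xi}]$ and satisfies, on $t\ge0$,*
$$U_i,V_i\ge e^{-\xi}\delta_{r_i},\qquad U_j,V_j\le e^{\xi}\delta_{r_j}.$$
*Then a $(K+1)$-dominated density achieves $r^{C\xi}$. The constant $C$ and the required smallness of $\xi$ depend only on $r$.*

*Proof.* Add to $L$ an independent uniform variable on $[0,\xi]$, and then the constant that makes the mass one. The new plan is absolutely continuous, and $L$ has moved by at most $2\xi$. If $W$ is one of the old curves, the new one lies between $e^{-2\xi}W(t+2\xi)$ and $e^{2\xi}W(t-2\xi)$.

The old curves are $2$-Lipschitz on $t\le0$. So their upper bounds extend to $t\ge-2\xi$, with $e^{O(\xi)}$ in place of $e^\xi$. By (6), a factor $e^{O(\xi)}$ and a shift of $t$ by $2\xi$ are absorbed by changing the level by $C\xi$. Now apply Lemma 6 and (2). ∎

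## B Appendix: feasible regions

### B.1 Proof of Theorem 1

Suppose $p$ achieves $r$. By (2) and (5),
$$\mathrm{KL}(p\|p_i)\ge r_i^2/2,\qquad \mathrm{KL}(p\|p_j)\le r_j^2/2.$$
By the second bound and the Donsker–Varadhan inequality [8],
$$\mathbb E_p|x|\le\mathrm{KL}(p\|p_j)+\log\mathbb E_{p_j}e^{|x|}<\infty.$$
Let $m$ be the mean of $p$, and put $h^2=2\,\mathrm{KL}(p\|N(m,I_d))$. The function $\log(N(m,I_d)/p_a)$ is affine, with $p$-mean $|m-\theta_a|^2/2$. Therefore
$$2\,\mathrm{KL}(p\|p_a)=\varrho_a(m,h)^2\quad\text{for all }a,\tag{8}$$
and $(m,h)\in\mathcal R(r)$.

Conversely, fix $(m,h)$. If $h=0$, take $p=N(m,I_d)$. Otherwise let $(X,Z)$ be standard Gaussian in $\mathbb R^{d+1}$, and put
$$L^{G}=m\cdot X+hZ-(|m|^2+h^2)/2 .$$
Tilting by $e^{L^G}$ and by $e^{\lambda_a(X)}$ gives $N((m,h),I)$ and $N((\theta_a,0),I)$ respectively. So this plan has mass one and curves $U_a=V_a=\delta_{\varrho_a}$. It is absolutely continuous, and Lemma 6 with (2) gives $p$. ∎

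The purified plans can be chosen to converge weakly to the Gaussian plan. All have mass one, so $e^L$ is uniformly integrable along the sequence. The densities $p$ then converge weakly to $N(m,I_d)$, as stated in Section 5.

### B.2 A lower bound on domination

For a positive density $p$ write $\ell_a=\log(p/p_a)$. If $p$ preserves $p_j$ at level $r_j$, then $p(S)\le e^tp_j(S)+\delta_{r_j}(t)$ for every set $S$ and every $t\ge0$. Taking $t=r_jR$ gives
$$p(|x|>R)\le e^{-R^2/2+O(R)}\qquad(R\ge1).\tag{9}$$

**Lemma 8 (Witness points).** *Fix $r$, $a$ and $B$. Consider a sequence of triples $(p,K,R)$ with $p$ positive and $K$-dominated, and with $R\to\infty$. Suppose that for each $\tau\in(0,1)$, eventually*
$$p(\ell_a>\tau r_aR)>p(|x|>R)+\sum_{b\in B}p(\ell_b>r_bR).$$
*Then $\liminf K/R\ge\kappa(a,B)$.*

*Proof.* Pass to a subsequence attaining the lower limit, and let $\tau\uparrow1$ slowly along it. By the union bound there are points $x$ with
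$$\ell_a(x)>\tau r_aR,\qquad |x|\le R,\qquad \ell_b(x)\le r_bR\ \ (b\in B),\qquad \min_{b\in\mathcal A}\ell_b(x)\le K.$$
We have $\ell_b(x)=\ell_a(x)+x\cdot(\theta_a-\theta_b)+O(1)$. So any limit point $u$ of $x/R$ is feasible in the definition of $\kappa(a,B)$, and satisfies $\min_bq_{ab}(u)\le\liminf K/R$. ∎

### B.3 Proof of Theorem 2

**Necessity.** First suppose a $K$-dominated $p$ achieves $r$ itself. Theorem 1 gives $\mathcal R(r)\ne\emptyset$. By (2)–(4),
$$p(\ell_i>\tau r_iR)\ge e^{-\tau^2R^2/2-O(R)},\qquad p(\ell_j>r_jR)\le e^{-R^2/2+O(R)} .$$
With (9), Lemma 8 applies to this fixed $p$ and $K$, and gives $\kappa(i,\mathcal J)\le0$.

Now apply this to $r^\eta$ and let $\eta\downarrow0$. The witnesses $(m,h)$ and $u$ stay in compact sets, so both conclusions pass to the limit.

**Sufficiency.** Fix a small $\eta>0$ and $(m,h)\in\mathcal R(r)$. We mix two plans.

The first is the clipped Gaussian plan $L^K=\min\{L^G,\ K+\max_a\lambda_a(X)\}$, with $K\ge0$. Clipping leaves $V_a(t)$ unchanged for $t\ge0$. It lowers $U_a$ and the mass by at most $\epsilon_K=\mathbb E(e^{L^G}-e^{L^K})$, which tends to zero as $K\to\infty$.

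The second plan restores the tails. It is $L'=\Psi(X,Z)$, where for $y=(x,z)$
$$\Psi(y)=\min\Big\{\max_a\theta_a\cdot x,\ \ \min_j(\theta_j\cdot x+r_j|y|)\Big\}.$$
It is $O(1)$-dominated and has finite mass. Since $\mathcal R(r)\neq\emptyset$, we have $|\theta_j-\theta_{j'}|\le r_j+r_{j'}$. This gives $|\Psi(y)-\theta_j\cdot x|\le r_j|y|$. By (4), its curves satisfy
$$U_j'(t),\,V'_j(t)\le e^{-t^2/(2r_j^2)+O(1+t)}\le C_\eta\,\delta_{r_j+\eta}(t)\qquad(t\ge0).$$

For each $i$, take $u$ witnessing $\kappa(i,\mathcal J)\le0$, and let $y_i=(u,\sqrt{1-|u|^2})$. Then $\Psi(y_i)-\theta_i\cdot u\ge r_i$. The function $\Psi$ is Lipschitz and positively homogeneous. So, for a large constant $C$, we have $\Psi-\lambda_i\ge t+1$ on the unit ball around $(t/r_i+C)y_i$. Hence
$$U_i'(t)\ge e^{-t^2/(2r_i^2)-O(1+t)}.$$

Give the two plans weights $1-\xi$ and $\xi$. By (4), there is $t_0$ such that $\xi U_i'\ge\delta_{r_i-\eta}$ on $[t_0,\infty)$ for all $i$. Then choose $K$ with $\epsilon_K\le\xi\min_i\delta_{r_i}(t_0)$. The mixture has mass $1+O(\xi)$, and on $t\ge0$ it satisfies
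$$U_i,V_i\ge(1-\xi)^2\delta_{r_i-\eta},\qquad U_j,V_j\le(1+C_\eta\xi)\,\delta_{r_j+\eta}.$$
For small $\xi$, Lemma 7 at the levels $r^\eta$ gives a dominated density achieving $r^{2\eta}$. ∎

## C Appendix: the deletion cost

Part 3 of Theorem 4 follows from Theorem 2, since $Y_r$ is nondecreasing. We prove the converse in part 2 first, and then the constructions for parts 1 and 2.

### C.1 No filter keeps more data

Let a $K$-dominated $p$ achieve $r^\eta$. The numbers
$$D_i=\mathrm{KL}(p\|p_i)-(r_i-\eta)^2/2,\qquad D_j=(r_j+\eta)^2/2-\mathrm{KL}(p\|p_j)$$
are nonnegative. By (1) and (8), $\sum_a\beta_aD_a=O(\eta)$.

For each $a$, (2) shows that $H_t(p,p_a)-\delta_{r_a^\eta}(t)$ and $H_t(p_a,p)-\delta_{r_a^\eta}(t)$ have one common sign for all $t\ge0$. So (5) gives
$$\int_0^\infty\big|H_t(p,p_a)-\delta_{r^\eta_a}(t)\big|\,dt\le D_a\le C\eta .$$
Both functions are nonincreasing in $t$. Integrating over unit intervals gives, for $t\ge1$,
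$$\delta_{r_a^\eta}(t+1)-C\eta\le H_t(p,p_a)\le\delta_{r_a^\eta}(t-1)+C\eta .$$
Take $R=\sqrt{2\log(1/\eta)}$. By (3), (4) and (9), for all $a,b$ and each fixed $\tau\in(0,1)$,
$$p(\ell_a>\tau r_aR)\ge\eta^{\tau^2+o(1)},\qquad p(\ell_b>r_bR)+p(|x|>R)\le\eta^{1+o(1)},$$
uniformly in $p$. Lemma 8 with $B=\mathcal A$ gives $K\ge(\kappa_1-o(1))R$. This is the upper bound on $Y_r(\eta)$.

### C.2 Reduction to prescribed projections

Translate so that $m=0$. For $y=(x,z)\in\mathbb R^{d+1}$ put
$$w_a=(-\theta_a,h)/r_a,\qquad s_a(y)=w_a\cdot y,\qquad \Xi(y)=\min_ar_as_a(y)=hz-\max_a\theta_a\cdot x .$$
The $w_a$ are pairwise nonparallel unit vectors with positive last coordinate. For a function $f$ on $\mathbb R^{d+1}$ define
$$\Pi_af(s)=\int_{\{s_a=s\}}f,\qquad \Pi_*f(x)=\int e^{-hz-h^2/2}f(x,z)\,dz,\qquad \Pi=(\Pi_*,(\Pi_a)_a).$$
Each projection maps $\gamma$ to $\gamma$. So each is a contraction for the norm $\|f\|=\operatorname{ess\,sup}|f|/\gamma$, which we use from now on. Tuples carry the maximum norm.

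Let $\pi\ge0$ satisfy $\Pi_*\pi=\gamma$. The law of $(x,\,hz+h^2/2)$ under $e^{-hz-h^2/2}\pi$ is a plan. In it, $L-\lambda_a=r_as_a+r_a^2/2$. Its mass is $\int\Pi_a\pi$ for any $a$, and
$$U_a(t)=\int\big(1-e^{t-r_as-r_a^2/2}\big)_+\Pi_a\pi(s)\,ds,\qquad V_a(t)=\int\big(e^{-r_as-r_a^2/2}-e^t\big)_+\Pi_a\pi(s)\,ds .\tag{10}$$
Both curves equal $\delta_{r_a}$ when $\Pi_a\pi=\gamma$. If $\pi$ is supported in $\{\Xi\le K\}$, the plan is $(K+O(1))$-dominated.

So we must move Gaussian mass out of $\{\Xi>K\}$ while controlling its projections. The next lemma repairs the errors that such a move creates.

### C.3 Correcting projections

Call $\sigma$ *rapidly decaying* if $\int|\sigma|e^{N|y|}dy<\infty$ for all $N$. For each $a$, fix a smooth probability density $\chi_a$ on $w_a^\perp$, supported in its unit ball.

**Lemma 9 (Correction).** *There is a bounded linear map $\mathcal C$ from tuples $\mathbf f=(f_*,(f_a)_a)$ to functions on $\mathbb R^{d+1}$ such that $\Pi_*\mathcal C\mathbf f=f_*$. Moreover, for every rapidly decaying $\sigma$ with $\Pi_*\sigma=f_*$,*
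$$\|\Pi_a\mathcal C\mathbf f-f_a\|\le C\max_b\int|f_b-\Pi_b\sigma|\,e^{r_b|s|}\,ds .$$

*Proof.* The function $g_*=f_*(x)\gamma(z)$ satisfies $\Pi_*g_*=f_*$ and $\|g_*\|=\|f_*\|$. Subtract $g_*$ from $\sigma$ and $\Pi g_*$ from $\mathbf f$, and add $g_*$ back at the end. We may thus assume $f_*=0$.

Let $\Lambda\mathbf f\in\mathbb R^{n^2}$ list the integrals of each $f_a$ against $1,s,\dots,s^{n-2}$ and $e^{-r_as}$.

*Step 1: tuples with $\Lambda\mathbf f=0$.* Suppose $\mu\ge0$, $\|f\|<\infty$ and $\int e^{-\mu s}f=0$. Then
$$F(s)=\int_0^\infty e^{\mu v}f(s-v)\,dv=-\int_0^\infty e^{-\mu v}f(s+v)\,dv$$
solves $F'-\mu F=f$. Using the first formula for $s\le0$ and the second for $s\ge0$ gives $\|F\|+\|F'\|\le C\|f\|$.

Apply this to $f_a$ with $\mu=r_a$. The solution still annihilates the polynomials of degree at most $n-2$, because $\partial+r_a$ is bijective on them. We can therefore apply it $n-1$ more times with $\mu=0$. The result is $F_a$, linear in $f_a$, with
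$$(\partial-r_a)\partial^{n-1}F_a=f_a,\qquad \|F_a^{(k)}\|\le C\|f_a\|\quad(0\le k\le n).$$
For $b\ne a$ choose $v_{ab}$ with $v_{ab}\cdot w_a=1$ and $v_{ab}\cdot w_b=0$. Put
$$g_a=\frac{r_a}h\,(\partial_z-h)\prod_{b\ne a}\partial_{v_{ab}}\Big[F_a(s_a(y))\,\chi_a(y-s_a(y)w_a)\Big].$$
We have $\Pi_b\partial_v=(v\cdot w_b)\,\partial\,\Pi_b$ and $\Pi_*(\partial_z-h)=0$. Hence $\Pi_ag_a=f_a$, and all other projections of $g_a$ vanish. The support of $g_a$ is within distance one of the line $\mathbb Rw_a$, so $\|g_a\|\le C\|f_a\|$. Thus $\mathcal C_0\mathbf f=\sum_ag_a$ is a bounded right inverse of $\Pi$ on these tuples.

*Step 2: the moments.* Let
$$W=\{\Lambda\Pi\sigma:\ \sigma\text{ rapidly decaying},\ \Pi_*\sigma=0\}.$$
We claim that the functions $\sigma=(\partial_z-h)\psi$ with $\psi\in C_c^\infty$ already give all of $W$. Any linear functional of $\Lambda\Pi\sigma$ is the integral of $\sigma$ against $Q(y)+e^{-hz}q(x)$, where $Q$ is a polynomial and $q$ is a linear combination of exponentials. If the functional vanishes on these special $\sigma$, then $(\partial_z+h)Q=0$. This forces $Q=0$, so the functional vanishes on $W$. The claim follows.

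Hence there is a linear map $\mathcal B:\mathbb R^{n^2}\to C_c^\infty$ with $\Pi_*\mathcal B=0$ and $\Lambda\Pi\mathcal B=I$ on $W$. For each $a$, the functions defining $\Lambda$ are linearly independent. So $\Lambda$ has a linear right inverse $\mathcal S$, whose values are bounded, compactly supported tuples with zero $*$-component. Set
$$\mathbf f'=\mathbf f-\Pi\mathcal B\Lambda\mathbf f,\qquad \mathcal C\mathbf f=\mathcal B\Lambda\mathbf f+\mathcal C_0(\mathbf f'-\mathcal S\Lambda\mathbf f').$$
Then $\Pi\mathcal C\mathbf f-\mathbf f=-\mathcal S\Lambda\mathbf f'$. Since $\Lambda\Pi\sigma\in W$,
$$\Lambda\mathbf f'=(I-\Lambda\Pi\mathcal B)\,\Lambda(\mathbf f-\Pi\sigma),$$
which gives the stated bound. ∎

### C.4 Moving the mass

In part 1 of Theorem 4 put $\bar\kappa=0$. In part 2 fix any $\bar\kappa>\kappa_1$. Let $K$ be large, and put $R=K/\bar\kappa$, so that $R=\infty$ in part 1. Constants below may depend on $\bar\kappa$ but not on $K$.

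**Destinations.** For $|u|\le1$, consider the point $(u,(r_a+u\cdot\theta_a)/h)$. It has $s_a=1$ and $r_bs_b=q_{ab}(u)>-r_b$, where the inequality uses $|\theta_a|<r_a$ and $|\theta_b|<r_b$. The vector $w_a$ is a point of this form, and it has $|x|<1$ and $|s_b|<1$ for $b\neq a$. Moving the minimizers in the definition of $\kappa$ slightly towards $w_a$ gives

- points $v_a$ with $s_a=1$, $\ |x|<1$, $\ |s_b|<1$ for all $b\ne a$, and $\Xi\le\bar\kappa$;
- points $v_i^\circ$ with $s_i=1$, $\ |x|<1$, $\ |s_j|<1$ for all $j\in\mathcal J$, and $\Xi\le0$.

The second family uses $\kappa_0<0$.

**Sources.** Choose $c>0$ so small that on each cone $\Gamma_a=\{s_a\ge(1-c)|y|\}$ we have $|x|\le(1-2c)|y|$ and $|s_b|\le(1-2c)|y|$ for $b\ne a$. These cones meet only at the origin. Partition $\Omega=\{\Xi>K\}$ into
$$\Omega_*=\Omega\setminus\bigcup_a\Gamma_a,\qquad \Omega_a=\Omega\cap\Gamma_a\cap\{s_a\le R\},\qquad \Omega_a^\circ=\Omega\cap\Gamma_a\cap\{s_a>R\}.$$
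On $\Omega$ we have $|y|\ge s_b>K/r_b$ for every $b$.

**The move.** For $v$ with $s_a(v)=1$, define the positive operators
$$N_*f(y)=h\,e^{hz+h^2/2}\,\mathbf 1\{0\le\Xi(y)\le1\}\,\Pi_*f(x),\qquad N_{a,v}f(y)=\Pi_af(s_a(y))\,\chi_a(y-s_a(y)v).$$
They satisfy $\Pi_*N_*=\Pi_*$ and $\Pi_aN_{a,v}=\Pi_a$. Put
$$\mathcal Mf=f\mathbf 1_{\Omega^c}+N_*(f\mathbf 1_{\Omega_*})+\sum_aN_{a,v_a}(f\mathbf 1_{\Omega_a})+\sum_iN_{i,v_i^\circ}(f\mathbf 1_{\Omega^\circ_i}).$$
The mass in the sets $\Omega_j^\circ$, $j\in\mathcal J$, is discarded. Since $\Xi$ is Lipschitz and positively homogeneous, $\mathcal Mf$ is supported in $\{\Xi\le K+C\}$.

Some changes in the projections have a favourable sign, and we leave them uncorrected. They are $\mathcal E_*f=0$ and
$$\mathcal E_jf=-\Pi_j(f\mathbf 1_{\Omega_j^\circ}),\qquad \mathcal E_if=\sum_{i'\in\mathcal I\setminus\{i\}}\Pi_iN_{i',v^\circ_{i'}}(f\mathbf 1_{\Omega^\circ_{i'}}).$$
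For $f\ge0$ we have $\mathcal E_jf\le0\le\mathcal E_if$. In part 1, $\mathcal E=0$. In part 2,
$$\int|\mathcal E_bf|\,e^{r_b|s|}ds\le C\|f\|\int_R^\infty e^{Cs}\gamma(s)\,ds\le\|f\|\,e^{-R^2/2+O(R)}.\tag{11}$$

**Lemma 10 (The remaining changes are small).** *The operator $\mathcal Df=\Pi(\mathcal Mf-f)-\mathcal Ef$ has norm tending to zero as $K\to\infty$.*

*Proof.* Write $\mathcal Mf-f$ as a sum, over the pieces of $\Omega$, of an image term minus a source term. Fix one projection. Let $s(y)$ denote its coordinate, which is $x$ for $\Pi_*$ and $s_b(y)$ for $\Pi_b$.

Under $\Pi_*$, the two terms from $\Omega_*$ cancel. Under $\Pi_b$, the terms from $\Omega_b$ cancel, and so do those from $\Omega_b^\circ$ if $b\in\mathcal I$. Set these aside, together with the terms in $\mathcal E$. We show that each remaining term $g$ satisfies
$$|g(y)|\le C\|f\|\exp\big\{-|s(y)|^2/2-c'|y|^2-c'K^2\big\}\tag{12}$$
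for some $c'>0$. Integrating (12) over the fibres of $s$, with the weight $e^{-hz}$ in the case of $\Pi_*$, proves the lemma.

*Source terms.* Here $|g|\le\|f\|\gamma$. On the support, $|s(y)|\le(1-c)|y|$ and $|y|\ge K/\max_a r_a$. This gives (12).

*Images under $N_{a,v}$.* Here $|g(y)|\le C\|f\|e^{-s_a(y)^2/2}$. On the support, $s_a(y)>K/r_a$ and $|y-s_a(y)v|\le1$. Every remaining term of this kind has $|s(v)|<1$, by the choice of destinations. This gives (12).

*The image under $N_*$,* with $s=s_b$. At a point $y'=(x,z')$ of its support, every $(x,z)\in\Omega_*$ has $z>z'$. Therefore
$$|g(y')|\le h\|f\|\int_{\{z:(x,z)\in\Omega_*\}}\gamma(x,z)\,dz .$$
In this integral, $0\le s_b(y')\le s_b(x,z)\le(1-c)|(x,z)|$ and $|(x,z)|\ge K/r_b$. Also $|y'|\le C(1+|x|)$. This gives (12). ∎

### C.5 Completion of the proof of Theorem 4

For large $K$ we have $\|\mathcal C\mathcal D\|\le1/3$. The Neumann series then solves
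$$f=\gamma-\mathcal C\mathcal Df,\qquad \|f-\gamma\|\le1/2 .$$
In particular $f\ge0$. So $\pi=\mathcal Mf$ is nonnegative and supported in $\{\Xi\le K+C\}$. Its projections are
$$\Pi\pi=\Pi f+\mathcal Df+\mathcal Ef=\Pi\gamma+(\mathcal Df-\Pi\mathcal C\mathcal Df)+\mathcal Ef .$$
Apply Lemma 9 with $\mathbf f=\mathcal Df$ and $\sigma=\mathcal Mf-f$. Every term of $\sigma$ has Gaussian decay, and $\mathbf f-\Pi\sigma=-\mathcal Ef$. In both parts we obtain $\Pi_*\pi=\gamma$.

**Part 1.** Here $\mathcal E=0$, so $\Pi_a\pi=\gamma$ for every $a$. The associated plan is absolutely continuous and dominated, with mass one and curves $\delta_{r_a}$. Lemma 6 gives a dominated density achieving $r$. Hence $Y_r(0)>0$.

**Part 2.** By (11) and the signs of $\mathcal E$,
$$\Pi_i\pi\ge e^{-\xi}\gamma,\qquad \Pi_j\pi\le e^{\xi}\gamma,\qquad\text{with }\xi=e^{-R^2/2+O(R)}.$$
Integrating these bounds shows that the mass lies in $[e^{-\xi},e^\xi]$. By (10) and Lemma 7, a $(\bar\kappa R+C)$-dominated density achieves $r^{C\xi}$.

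Take $R=\sqrt{2\log(1/\eta)}+C'$, with $C'$ a large constant, so that $C\xi\le\eta$. Then for small $\eta$,
$$\log\frac1{Y_r(\eta)}\le\bar\kappa\sqrt{2\log(1/\eta)}+O(1).$$
Since $\bar\kappa>\kappa_1$ was arbitrary, this matches the bound of Section C.1. ∎
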